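# Active Hypothesis Testing under Correlated Noise: Counterexamples and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an anomalous set of Gaussian streams from adaptively chosen linear measurements. Yang and Xing (2026) state that their algorithm ECC-AHT has error at most $\delta$ and uses at most $\log(1/\delta)/\Gamma^\star+O(\log\log(1/\delta))$ measurements on average. **This theorem is false, so we cannot give a proof of it as stated.** It fails with three streams, and on one larger instance no algorithm satisfies it. We prove a corrected theorem by a short supermartingale argument. Chernoff's sampling rule uses at most $\log(1/\delta)/\Gamma+O(\sqrt{\log(1/\delta)})$ measurements on average, where $\Gamma\ge\Gamma^\star$ is the optimal rate. The order of the remainder cannot be improved in general. The same argument recovers the originally claimed inequality on an explicit class of instances, which includes every diagonal covariance.

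## 1. Introduction

A monitoring system that can read only one linear combination of its sensors at a time must choose that combination with care. Under correlated noise, a good choice cancels fluctuations that several sensors share. The statistical question is how many such readings are needed to locate the faulty sensors.

Yang and Xing (2026), cited below as YX, propose the algorithm ECC-AHT for this task. It ranks the streams by approximate likelihood scores and then measures the best contrast between two of them. Write $\Lambda=\log(1/\delta)$, and let $\Gamma^\star$ be the best worst-case information rate of a single measurement. Their main results, Theorems 4.2 and 4.3 of YX, assert that for every positive definite covariance ECC-AHT is $\delta$-correct and its stopping time satisfies

$$
\mathbb E\tau\le \frac{\Lambda}{\Gamma^\star}+C_1\log\Lambda+C_2, \tag{A}
$$

$$
\limsup_{\delta\to0}\frac{\mathbb E\tau}{\Lambda}=\frac1{\Gamma^\star}. \tag{B}
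$$

We read (A) for $\delta\le1/e$, where $\log\Lambda\ge0$.

Neither assertion holds in general. What does hold has a simple proof, based on one observation: *fractional powers of the likelihood ratio control the whole run of the test*. The power $1/2$ bounds the number of rounds spent on wrong hypotheses. A small power bounds the evidence from below at all times simultaneously. We need no stabilization time, forced exploration, or convergence of the actions.

Our contributions are three. First, we refute (A) and (B) for ECC-AHT with every $\delta$-correct stopping rule. Second, we give a short proof of a corrected theorem for Chernoff's rule, valid for every positive definite covariance. Third, we show that no change of algorithm can restore (A) on all instances.

## 2. Related Work

Three lines of research bear on these results. We indicate what we take from each.

### 2.1 Top-Two and Greedy Methods

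ECC-AHT is related to the top-two methods of Russo (2016). Liu, Qin and You (2025) show that naive top-two sampling can fail in linear bandits. Slivkins, Xu and Zuo (2025) show that greedy play can lock onto a wrong model, and that it succeeds when the action chosen for a wrong model exposes that model. Our first two examples are in the spirit of these failures. Our upper bound uses the same kind of self-exposure.

### 2.2 Sequential Design of Experiments

The sampling rule we analyze, the rate $\Gamma$, and first-order optimality are due to Chernoff (1959); see also Nitinawarat, Atia and Veeravalli (2013). We claim none of them as new. The lower bound is the usual change of measure, as in Kaufmann, Cappé and Garivier (2016).

Finite-sample analyses include Naghshvar and Javidi (2013) and Mukherjee, Tripathy and Nowak (2022). Lin, Nguyen, Xu and Ruchkin (2026) obtain a remainder of order $\sqrt{\Lambda\log\Lambda}$ for a Track-and-Stop variant, using tracking, champion stabilization and concentration events. These papers treat other observation laws as well. Our shorter argument is written for the Gaussian model. Its square-root likelihood ratio is a standard tool in Bayesian consistency (Walker, 2004).

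### 2.3 Second-Order Behavior

Keener (1984) and Lalley and Lorden (1986) study second-order efficiency in sequential design. Naghshvar and Javidi (2013) obtain a bounded gap to the optimum under an additional condition. In passive testing, ties between the nearest alternatives are known to produce a $\sqrt\Lambda$ term (Dragalin, Tartakovsky and Veeravalli, 2000; Liu and Song, 2026). We use that mechanism, and construct a tie that adaptive measurement cannot remove.

## 3. Methodology

We fix the model, reduce it to unit noise, and describe the two algorithms.

### 3.1 Problem Formulation

There are $K$ streams, of which $n$ are anomalous, with $1\le n<K$. The hypotheses are the $M=\binom Kn$ subsets $S\subset[K]$ of size $n$, with means
$$
\mu_S=\mu_0+\sum_{k\in S}h_ke_k .
$$
The vector $\mu_0$, the nonzero shifts $h_k$ (written $\delta_k$ in YX), and the positive definite matrix $\Sigma$ are known. In each round the learner picks $c\ne0$ with $\|c\|_1\le B$. Under $S$ it observes $y\sim\mathcal N(c^\top\mu_S,\,c^\top\Sigma c)$, which is the law used in the likelihood formulas of YX.

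A procedure, possibly randomized, stops at a time $\tau$ and returns $\hat S$. It is *$\delta$-correct* if $\mathbb P_S(\tau<\infty,\ \hat S\ne S)\le\delta$ for every $S$. The symbols $\mathbb P$ and $\mathbb E$ refer to the true set $S^\star$. Constants may depend on the instance and on the designs chosen below, but never on $\delta$.

### 3.2 Information Structure After Whitening

Choose $T$ with $T^\top T=\Sigma^{-1}$, and put
$$
\theta_S=T(\mu_S-\mu_0),\qquad d_S=\theta_{S^\star}-\theta_S,\qquad u=\frac{T^{-\top}c}{\|T^{-\top}c\|_2}.
$$
The normalized observation $(y-c^\top\mu_0)/\sqrt{c^\top\Sigma c}$ has law $\mathcal N(\langle u,\theta_S\rangle,1)$. Rescaling $c$ meets the budget without changing $u$, so every unit vector $u$ is available. Conversely, every invertible $T$ defines an instance through $\Sigma=(T^\top T)^{-1}$.

A *design* is a probability distribution $\pi$ on unit vectors. Its *value at $S$* is
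$$
\min_{S'\ne S}\ \tfrac12\,\mathbb E_{u\sim\pi}\langle u,\theta_S-\theta_{S'}\rangle^2 .
$$
The rate $\Gamma^\star$ of YX is the largest value at $S^\star$ of a point mass. Let $\Gamma$ be the largest value at $S^\star$ of any design. This maximum exists because the value is continuous in $\mathbb E_\pi uu^\top$, which ranges over the positive semidefinite matrices of trace one. A generic direction separates all the $\theta_S$. Hence every $S$ has a design of positive value, and $0<\Gamma^\star\le\Gamma$.

A design is *one-sided at $S$* if it is a point mass at some $u$ and the numbers $\langle u,\theta_S-\theta_{S'}\rangle$, $S'\neq S$, of smallest absolute value all have the same sign.

### 3.3 The Champion–Challenger Rule

ECC-AHT starts from equal scores $\ell_0(k)$. After measuring $c$ and observing $y$, it sets
$$
\ell_t(k)=\ell_{t-1}(k)+\frac{h_kc_k\,(y-c^\top\mu_0)-(h_kc_k)^2/2}{c^\top\Sigma c}. \tag{1}
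$$
Its champion is the set of the $n$ highest scores. Let $i$ be the weakest member of the champion and $j$ the strongest nonmember. The next measurement minimizes $c^\top\Sigma c$ subject to $c^\top(h_ie_i-h_je_j)=1$ and $\|c\|_1\le B$. On stopping, the algorithm returns its champion.

### 3.4 Chernoff's Rule

The corrected procedure uses exact likelihoods and designs each measurement against all alternatives at once.

> **Algorithm 1 (Chernoff's rule).** For each $S$, fix a design $\pi_S$ of positive value at $S$. Set $\beta=\log(M/\delta)$. For $t=0,1,2,\dots$:
>
> 1. Let the champion $S_t$ maximize the likelihood of the first $t$ observations, with ties broken in a fixed order.
> 2. If its log-likelihood exceeds every other by at least $\beta$, stop and return $S_t$.
> 3. Otherwise draw $u_{t+1}\sim\pi_{S_t}$ and measure in that direction.

## 4. Theoretical Analysis

We first identify the optimal rate. We then compare both algorithms with it. Theorem 4.2 is proved in Section 5, and the other results in the appendices.

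### 4.1 The Speed Limit

**Theorem 4.1 (Classical Lower Bound).** *Every $\delta$-correct procedure satisfies*
$$
\Gamma\,\mathbb E\tau\ge(1-\delta)\Lambda-\log2 .
$$
*If the procedure uses only directions from a finite set, $\Gamma$ may be replaced by the largest value at $S^\star$ of a design on that set.*

The limit is governed by $\Gamma$, since a procedure may alternate between measurements. Section 5.3 shows that $\Gamma$ can exceed $\Gamma^\star$.

### 4.2 What ECC-AHT Does Not Guarantee

**Theorem 4.2 (Failure of Both Claims).** *Equip ECC-AHT with any $\delta$-correct stopping rule.*

1. *On an instance with $K=3$ and $n=2$, $\mathbb E\tau=\infty$ for all sufficiently small $\delta$.*
2. *On an instance with $K=3$, $n=1$ and $\Sigma=I$,*
$$
\liminf_{\delta\to0}\frac{\mathbb E\tau}{\Lambda}\ge\frac85>\frac43\ge\frac1{\Gamma^\star}.
$$

The first part excludes even a bound of order $\Lambda$. The second shows that the measurement rule is suboptimal even when the scores are exact log-likelihoods.

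### 4.3 What Chernoff's Rule Guarantees in Finite Samples

**Theorem 4.3 (Corrected Non-Asymptotic Bound).** *Let $\gamma$ be the value of $\pi_{S^\star}$ at $S^\star$. For every $\delta\in(0,1)$, Algorithm 1 is $\delta$-correct and*
$$
\mathbb E\tau\le\frac\Lambda\gamma+C_1\sqrt\Lambda+C_2. \tag{2}
$$
*If $\pi_{S^\star}$ is one-sided at $S^\star$, then for $\delta\le1/e$,*
$$
\mathbb E\tau\le\frac\Lambda\gamma+\frac{\log\Lambda}{\gamma}+C_3. \tag{3}
$$

The best single measurements give $\gamma=\Gamma^\star$, and the best designs give $\gamma=\Gamma$. Neither choice requires knowledge of $S^\star$, because a design is fixed in advance for each $S$.

### 4.4 Asymptotic Optimality and the Size of the Remainder

**Corollary 4.4 (Exact Asymptotic Optimality).** *Choose each $\pi_S$ of maximal value at $S$, and one-sided whenever such a maximizer exists. Then Algorithm 1 satisfies*
$$
\lim_{\delta\to0}\frac{\mathbb E\tau}{\Lambda}=\frac1\Gamma .
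$$
*It also satisfies (A) if $\Gamma>\Gamma^\star$, or if a one-sided design has value $\Gamma^\star$. The latter holds for every diagonal $\Sigma$.*

Some restriction on the instance is necessary for (A).

**Theorem 4.5 (The Square Root Is Unavoidable).** *There is an instance with $K=28$, $n=14$ and $\Gamma=\Gamma^\star=1/2$ on which every $\delta$-correct procedure satisfies*
$$
\mathbb E\tau\ge\frac{\Lambda}{\Gamma^\star}+(p_0-o(1))\sqrt\Lambda\qquad(\delta\to0),
$$
*where $p_0=\mathbb P(|\mathcal N(0,2)|\ge3)>0$.*

No algorithm therefore satisfies (A) on all instances. Among bounds valid for all instances, (2) with $\gamma=\Gamma$ has the best leading constant and the best order of remainder.

## 5. Examples

Three small instances isolate three separate problems. In each, $\mu_0=0$, all $h_k=1$, and $B=4$.

### 5.1 Do the Scores Find the Right Set?

*Proof of Theorem 4.2(1).* Take $S^\star=\{1,2\}$ and
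$$
\Sigma=\begin{pmatrix}1&2&-2\\2&5&-4\\-2&-4&5\end{pmatrix}.
$$
All leading principal minors equal $1$, so $\Sigma$ is positive definite. Label the streams so that the initial tie is broken in the order $1,3,2$. If ties are broken at random, choose labels for which this order has positive probability, and condition on it.

Whenever the order is $1,3,2$, the champion is $\{1,3\}$ and the measurement is $c=(2,-\frac12,\frac12)$. Indeed,
$$
\Sigma c=\tfrac12(e_3-e_2),\qquad c^\top(e_3-e_2)=1,\qquad \|c\|_1=3,
$$
so $c$ solves the quadratic program. The observation has law $\mathcal N(\frac32,\frac12)$.

Suppose the first $t$ rounds use $c$, and let $Y_t$ be the sum of their observations. Up to a common constant, (1) gives
$$
\ell_t(1)=4Y_t-4t,\qquad \ell_t(3)=Y_t-\tfrac t4,\qquad \ell_t(2)=-Y_t-\tfrac t4 .
$$
The order remains $1,3,2$ if $Y_t>5t/4$. The random walk $Y_t-5t/4$ has i.i.d. $\mathcal N(\frac14,\frac12)$ steps. Its drift is positive, so it stays positive for all $t\ge1$ with some probability $p>0$.

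On that event the champion is wrong forever, and the algorithm either errs or never stops. A $\delta$-correct stopping rule thus has $\mathbb P(\tau=\infty)\ge p-\delta$, which is positive for $\delta<p$. ∎

YX argue that the other anomalous streams shift all scores equally. In (1), however, their contribution to score $k$ is multiplied by $h_kc_k$, and so it can change the ranking.

### 5.2 Is One Challenger Enough?

*Proof of Theorem 4.2(2).* Take $\Sigma=I$ and $S^\star=\{1\}$. The two alternatives have difference vectors $e_1-e_2$ and $e_1-e_3$. The direction $(2,-1,-1)/\sqrt6$ has divergence $3/4$ against each, so $\Gamma^\star\ge3/4$.

ECC-AHT uses only the directions $(e_i-e_j)/\sqrt2$. Their divergences against the two alternatives are $(1,\frac14)$, $(\frac14,1)$ or $(\frac14,\frac14)$. Each pair has average at most $5/8$, so every design on these directions has value at most $5/8$. Apply Theorem 4.1. ∎

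This instance also satisfies the effective-rank, incoherence and signal-ratio assumptions in the appendix of YX. Their proof fails in the lemma "Convergence of Experimental Design". That lemma identifies the best measurement against one challenger with the best measurement against all alternatives.

### 5.3 Is One Measurement Direction Enough?

Take $K=4$, $n=1$ and $S^\star=\{4\}$. Let $T$ have fourth column $e_4$ and $j$-th column $e_4-d_j$, where
$$
d_j=\bigl(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3,\ \tfrac1{10},\ 0\bigr),\qquad j=1,2,3 .
$$
This matrix is invertible, and the $d_j$ are the three difference vectors.

Every planar direction is within $30^\circ$ of being perpendicular to one of three lines spaced $60^\circ$ apart. Hence each unit $u$ has $|\langle u,d_j\rangle|\le\frac12+\frac1{10}$ for some $j$, and $\Gamma^\star\le0.18$. The uniform design on $\{e_1,e_2\}$ has value $1/4$. Thus $\Gamma>\Gamma^\star$. By Corollary 4.4, the universal lower bound $(1-o(1))\Lambda/\Gamma^\star$ stated in YX is also false.

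## 6. Conclusion

The main theorem of YX needs three changes: a different algorithm, the rate $\Gamma$ for exact optimality, and a square-root remainder in general. With these changes it has a short proof, and the resulting bound is sharp.

Two limitations remain. Algorithm 1 ranges over all $\binom Kn$ hypotheses, and we make no claim of computational efficiency. We also do not determine which instances admit (A) when $\Gamma=\Gamma^\star$ and no optimal design is one-sided.

## Impact Statement

This work concerns worst-case guarantees and does not assess the experiments of YX. Section 5.1 shows that ECC-AHT can settle permanently on the wrong sensors, which matters if it is used for safety monitoring.

## Appendix A. Proofs of the Sample Complexity Bounds

### A.1 Preliminaries and Notation

We let sampling continue after $\tau$: by the same rule for Algorithm 1, and arbitrarily for other procedures. Let $\mathcal F_t$ be the history through round $t$. The normalized observation in round $t$ is $\langle u_t,\theta_{S^\star}\rangle+\xi_t$, where $\xi_t\sim\mathcal N(0,1)$ is independent of $(\mathcal F_{t-1},u_t)$.

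Throughout, $S$ ranges over hypotheses other than $S^\star$. The log-likelihood ratio of $S^\star$ against $S$ is
$$
L_t(S)=\sum_{s\le t}\Bigl(\langle u_s,d_S\rangle\,\xi_s+\tfrac12\langle u_s,d_S\rangle^2\Bigr).
$$
The Gaussian moment generating function gives
$$
\mathbb E\bigl[e^{-\eta(L_t(S)-L_{t-1}(S))}\bigm|\mathcal F_{t-1},u_t\bigr]
=e^{-\eta(1-\eta)\langle u_t,d_S\rangle^2/2}\le1,\qquad 0\le\eta\le1. \tag{4}
$$

We use two textbook facts.

*Ville's inequality.* If $X_0=0$ and $e^{X_t}$ is a supermartingale, then $\mathbb P(\sup_tX_t\ge x)\le e^{-x}$. If $R$ is the overall supremum of at most $M$ such processes, a union bound gives
$$
\mathbb ER\le\int_0^\infty\min(1,Me^{-x})\,dx=1+\log M. \tag{5}
$$

*Wald's identity.* Suppose a martingale starts at zero and its increments have uniformly bounded conditional absolute means. Then it has mean zero at every stopping time of finite expectation.

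### A.2 Proof of the Non-Asymptotic Bound

*Proof of Theorem 4.3.*

**Step 1: Correctness.** Returning $S\ne S^\star$ requires $-L_t(S)\ge\beta$ for some $t$. By (4) with $\eta=1$ and Ville's inequality, the error probability is at most $Me^{-\beta}=\delta$.

**Step 2: Few rounds use a wrong champion.** Call round $t$ *good* if $S_{t-1}=S^\star$, and let $N$ count all other rounds. Fix $S$, and put
$$
Z_t=e^{-L_t(S)/2},\qquad q_S=1-\mathbb E_{u\sim\pi_S}e^{-\langle u,d_S\rangle^2/8}.
$$
We have $q_S>0$ because $\pi_S$ has positive value at $S$. When $S$ is the champion, $Z_t\ge1$. So (4) with $\eta=1/2$ gives
$$
\mathbb E[Z_t-Z_{t+1}\mid\mathcal F_t]\ge q_S\,\mathbf 1\{S_t=S\}.
$$
Sum over $t$, using $Z_0=1$ and $Z_t\ge0$. The expected number of times $S$ is champion is at most $1/q_S$. Hence $\mathbb EN\le\sum_S1/q_S$, a constant.

**Step 3: Good rounds accumulate evidence.** Let $G_t\ge t-N$ be the number of good rounds up to $t$. Put $\kappa=\gamma+\max_S\|d_S\|_2^4/8$, and take $0<\eta<\gamma/\kappa$. In a good round, average (4) over $u_t\sim\pi_{S^\star}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the result is at most
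$$
1-\eta(1-\eta)\gamma+\tfrac18\eta^2\|d_S\|_2^4\le e^{-\eta(\gamma-\kappa\eta)}.
$$
In every other round it is at most $1$. Thus $\exp\{\eta[(\gamma-\kappa\eta)G_t-L_t(S)]\}$ is a supermartingale for each $S$. By (5), there is an $R\ge0$ with $\mathbb ER\le1+\log M$ such that
$$
L_t(S)\ge(\gamma-\kappa\eta)(t-N)-R/\eta\qquad\text{for all }t\text{ and }S .
$$
The algorithm has stopped once $\min_SL_t(S)\ge\beta$. Therefore
$$
\tau\le1+N+\frac{\beta+R/\eta}{\gamma-\kappa\eta}.
$$
Choose $\eta=\gamma/(\kappa(1+\sqrt\beta))$ and take expectations:
$$
\mathbb E\tau\le1+\mathbb EN+\frac{1+\beta^{-1/2}}{\gamma}\Bigl(\beta+\frac\kappa\gamma(1+\sqrt\beta)(1+\log M)\Bigr).
$$
Since $\beta=\Lambda+\log M\ge\log2$, this proves (2).

**Step 4: One-sided designs.** Suppose $\pi_{S^\star}$ is one-sided and concentrated at $u$. Put $a=\sqrt{2\gamma}$. After replacing $u$ by $-u$ if necessary, each $b=\langle u,d_S\rangle$ satisfies $b=a$ or $|b|>a$. So some $\lambda\in(0,1]$ satisfies $\lambda(b-a)^2\le b^2-a^2$ for all $S$.

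Let $X_t=a\xi_t+\gamma$ in good rounds and $X_t=0$ otherwise, and put $U_t=\sum_{s\le t}X_s$. Then $e^{\lambda(U_t-L_t(S))}$ is a supermartingale. In a good round its conditional growth factor is
$$
\exp\bigl\{\tfrac12\lambda^2(b-a)^2-\tfrac12\lambda(b^2-a^2)\bigr\}\le1,
$$
and in other rounds (4) applies. By (5), $U_t\le\min_SL_t(S)+R'/\lambda$ for all $t$, where $\mathbb ER'\le1+\log M$. The algorithm has not stopped at time $\tau-1$, so
$$
U_\tau\le\beta+R'/\lambda+X_\tau .
$$
We know from (2) that $\mathbb E\tau<\infty$. Wald's identity gives $\mathbb EU_\tau=\gamma\,\mathbb EG_\tau\ge\gamma(\mathbb E\tau-\mathbb EN)$. Since $\mathbb E[e^{X_t}\mid\mathcal F_{t-1}]\le e^{2\gamma}$, Jensen's inequality gives
$$
\mathbb EX_\tau\le\log\mathbb E\sum_{t\le\tau}e^{X_t}\le2\gamma+\log\mathbb E\tau .
$$
Hence $\gamma\,\mathbb E\tau\le\Lambda+\log\mathbb E\tau+O(1)$. For $\Lambda\ge1$, (2) gives $\log\mathbb E\tau\le\log\Lambda+O(1)$. This proves (3). ∎

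### A.3 Proof of the Lower Bound

**Lemma A.1 (Evidence at Stopping).** *Consider a $\delta$-correct procedure with $\mathbb P(\tau<\infty)=1$, and let $\mathcal E=\{\tau<\infty,\ \hat S=S^\star\}$. Then $\mathbb P(\mathcal E)\ge1-\delta$, and for every $S\ne S^\star$,*
$$
\mathbb E\exp\{\Lambda\mathbf 1_{\mathcal E}-L_\tau(S)\}\le2 .
$$

*Proof.* The first claim follows from $\delta$-correctness. On $\mathcal F_t$, the density of $\mathbb P_S$ with respect to $\mathbb P$ is $e^{-L_t(S)}$. Hence $\mathbb E[e^{-L_\tau(S)};\mathcal E]=\mathbb P_S(\mathcal E)\le\delta$ and $\mathbb E[e^{-L_\tau(S)};\mathcal E^c]\le1$. ∎

*Proof of Theorem 4.1.* We may assume $\mathbb E\tau<\infty$. Let $\pi$ be a design with $\pi(\cdot)\,\mathbb E\tau=\mathbb E\sum_{t\le\tau}\mathbf 1\{u_t\in\cdot\}$. It is carried by the directions that the procedure uses. Wald's identity, Lemma A.1 and Jensen's inequality give
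$$
\mathbb E\tau\cdot\tfrac12\,\mathbb E_{u\sim\pi}\langle u,d_S\rangle^2=\mathbb EL_\tau(S)\ge(1-\delta)\Lambda-\log2 .
$$
Minimize over $S$. ∎

### A.4 Proof of Asymptotic Optimality

*Proof of Corollary 4.4.* Here $\gamma=\Gamma$, so the limit follows from (2) and Theorem 4.1.

If $\Gamma>\Gamma^\star$, then $\Lambda/\Gamma+C_1\sqrt\Lambda\le\Lambda/\Gamma^\star+O(1)$, and (2) implies (A). If $\Gamma=\Gamma^\star$ and a one-sided design has this value, then (3) is (A).

Finally, let $\Sigma$ be diagonal and let $c$ attain $\Gamma^\star$. Change the signs of its entries so that $h_kc_k\ge0$ on $S^\star$ and $h_kc_k\le0$ elsewhere. The variance $c^\top\Sigma c$ is unchanged. Each contrast $c^\top(\mu_{S^\star}-\mu_S)$ becomes $\sum_{k\in S^\star\triangle S}|h_kc_k|$, which is at least its previous absolute value. The new measurement attains $\Gamma^\star$ and is one-sided. ∎

## Appendix B. An Instance That Requires the Square-Root Term

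We construct two groups of three alternatives. Along the optimal direction, noise that helps against one group hurts against the other. Measuring in a different direction loses too much information to compensate.

*Proof of Theorem 4.5.*

**Step 1: Six alternatives.** Let $\mathcal I$ consist of the $14$ sets
$$
\{i,5\},\quad\{i,6\}\quad(1\le i\le4),\qquad\{i,j,5,6\}\quad(1\le i<j\le4).
$$
For $r=1,\dots,6$, define $z_r\in\{0,1\}^{\mathcal I}$ by $z_r(k)=\mathbf 1\{r\in k\}$. Then
$$
z_1+z_2+z_3+z_4=z_5+z_6. \tag{6}
$$
At the three types of coordinates, the vector $\sum_{i\le4}w_iz_i+bz_5$ has entries $w_i+b$, $w_i$ and $w_i+w_j+b$. So $z_1,\dots,z_5$ are independent, and (6) is the only linear relation up to scaling.

Suppose all these entries lie in $\{0,1\}$. Then $b\in\{-1,0,1\}$, and there are three cases.

- If $b=1$, all $w_i=0$ and the vector is $z_5$.
- If $b=-1$, all $w_i=1$ and the vector is $z_6$.
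- If $b=0$, at most one $w_i$ equals $1$ and the others vanish.

The only $0/1$ vectors in the span are therefore $0,z_1,\dots,z_6$.

Index the $28$ streams by $\mathcal I\times\{0,1\}$. Take $\mu_0=0$, all $h_k=1$, and $S^\star=\mathcal I\times\{0\}$. Define the alternatives $A_r=\{(k,z_r(k)):k\in\mathcal I\}$, and write $\Delta_S=\mu_{S^\star}-\mu_S$. Then $\Delta_{A_r}=(z_r,-z_r)$. Let $V$ be the span of these six vectors. The first block of every $\Delta_S$ is a $0/1$ vector. Hence $\Delta_S\in V$ for $S\neq S^\star$ only if $S$ is one of the $A_r$.

**Step 2: The covariance.** Put $(\sigma_1,\dots,\sigma_6)=(1,1,-1,-1,1,-1)$. These numbers satisfy the relation (6), so some linear functional $\varphi$ on $\mathbb R^{28}$ has $\varphi(\Delta_{A_r})=\sigma_r$. Add a large multiple of a functional that vanishes on $V$ and at none of the finitely many $\Delta_S\notin V$. We may then assume $|\varphi(\Delta_S)|\ge1$ for all $S\ne S^\star$.

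Let $J_+=\{1,2,6\}$ and $J_-=\{3,4,5\}$, so that $\sum_{r\in J_\pm}\sigma_r=\pm1$. By (6), the vector
$$
m=\sum_{r\in J_\pm}\sigma_r\Delta_{A_r}
$$
is the same for both signs, and $\varphi(m)=3$.

Choose a linear map $F:\mathbb R^{28}\to\mathbb R^{27}$ with kernel $\mathbb Rm$. Scale it so that the vectors $f_r=F\Delta_{A_r}$ have norm at most $1/2$. The map $T=(\varphi,F)$ is invertible, and we set $\Sigma=(T^\top T)^{-1}$. In whitened coordinates,
$$
d_{A_r}=(\sigma_r,f_r),\qquad \sum_{r\in J_\pm}\sigma_rf_r=0. \tag{7}
$$

**Step 3: A bound for every measurement.** Write a unit direction as $u=(\alpha,v)\in\mathbb R\times\mathbb R^{27}$. Since $u$ and $-u$ are equivalent measurements, we assume $\alpha\ge0$. Define $g^\pm$ by
$$
\frac13\sum_{r\in J_\pm}\langle u,d_{A_r}\rangle=\pm\frac13+g^\pm .
$$
As $1-\alpha\le\|v\|^2\le\|v\|$, we have $|g^\pm|\le\frac13(1-\alpha)+\frac12\|v\|\le\frac56\|v\|$. By (7), the cross terms cancel in the sum of squares, so
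$$
\frac13\sum_{r\in J_\pm}\langle u,d_{A_r}\rangle^2\le\alpha^2+\tfrac14\|v\|^2=1-\tfrac34\|v\|^2\le1-(g^\pm)^2. \tag{8}
$$
In particular $\Gamma\le1/2$. The direction $e_1$ has value at least $1/2$ because $|\varphi(\Delta_S)|\ge1$. Thus $\Gamma=\Gamma^\star=1/2$.

Now fix any procedure, and let $W_t=\sum_{s\le t}\xi_s$. By (8),
$$
\frac13\sum_{r\in J_\pm}L_t(A_r)\le\frac t2\pm\frac{W_t}3+\sum_{s\le t}\Bigl(g_s^\pm\xi_s-\tfrac12(g_s^\pm)^2\Bigr).
$$
The exponential of the last sum is a martingale. Let $R$ be the supremum of that sum over $t$ and both signs. Ville's inequality gives $\mathbb P(R>x)\le2e^{-x}$, and
$$
\min_rL_t(A_r)\le\frac t2-\frac{|W_t|}3+R\qquad\text{for all }t. \tag{9}
$$

**Step 4: The delay.** Suppose the procedure is $\delta$-correct, with $\mathbb E\tau<\infty$. Put $x=\Lambda^{1/4}$, and define
$$
H=\mathcal E\cap\{\min_rL_\tau(A_r)\ge\Lambda-x\}\cap\{R\le x\}.
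$$
Lemma A.1 and Markov's inequality give $\mathbb P(H^c)\le\delta+14e^{-x}$. On $H$, (9) yields
$$
\frac\tau2-\frac{|W_\tau|}3\ge\Lambda-2x. \tag{10}
$$
In particular $\tau\ge t_0:=2\Lambda-4x$ on $H$.

Let $t_1=2\Lambda+\sqrt\Lambda$, and let $Q$ be the event that $|W_t|\ge3\sqrt\Lambda$ for every integer $t\in[t_0,t_1]$. The variable $W_{\lceil t_0\rceil}/\sqrt\Lambda$ converges in law to $\mathcal N(0,2)$. The interval has length $O(\sqrt\Lambda)$, so Kolmogorov's maximal inequality shows that $W$ varies over it by $o(\sqrt\Lambda)$ in probability. Hence $\mathbb P(Q)\to p_0$.

On $H\cap Q$, if $\tau\le t_1$, the left side of (10) is at most $\Lambda-\frac12\sqrt\Lambda$. This contradicts (10) for large $\Lambda$. So $\tau>t_1\ge t_0+\sqrt\Lambda$ on $H\cap Q$, and
$$
\mathbb E\tau\ge t_0\,\mathbb P(H)+\sqrt\Lambda\,\mathbb P(H\cap Q)\ge2\Lambda+(p_0-o(1))\sqrt\Lambda .
$$
The error term does not depend on the procedure, since $W$ is always a standard Gaussian random walk. ∎
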